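# Realizable Regression Relative to the Local Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider regression in which the conditional mean $f^\star$ belongs to a finite or countable class $\mathcal F$. Second-order bounds control the estimation error by the average of the conditional variance $\sigma(X)$, so the guarantee at a quiet point depends on the noise everywhere else. We ask how small the relative error $R(x)=|\widehat f(x)-f^\star(x)|/\sqrt{\sigma(x)}$ can be when $\sigma$ is an arbitrary unknown function. Suppose that the noise is $\sqrt{\sigma(X)}\,Z$, where $Z$ has a bounded even density $\varphi$ that is positive and Lipschitz near zero. We show that $\min\{1,R\}$ can be made $O(\sqrt{\log|\mathcal F|/n})$ in $L_p$ for every $p$ below, and for no $p$ above, the critical power

$$p^\star(\varphi)=\min\Big\{\tfrac32,\ \text{the first zero in }(1,2)\text{ of }\ p\mapsto\int_0^\infty\frac{\varphi(0)-\varphi(z)}{z^p}\,dz\Big\}.$$

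Every value in $(1,3/2]$ occurs. One estimator, built from two online learners, attains these rates up to a $\log\log n$ term without knowing $\sigma$ or $\varphi$. Its guarantees are prior-dependent, and they also hold when covariates and variances are chosen adversarially. For Gaussian noise and for symmetric unimodal noise we determine the minimax risk of every bounded monotone loss of $R$ up to absolute constants. For general symmetric noise the critical power is $1$. If only the mean of the noise is restricted, the relative error cannot be made small.

## 1 Introduction

We observe i.i.d. pairs $D_n=\{(X_t,Y_t)\}_{t=1}^n$ with $Y_t=f^\star(X_t)+\xi_t$ and $\mathbb E[\xi_t\mid X_t]=0$, where $f^\star$ lies in a known countable class $\mathcal F$. The conditional variance $\sigma(x)=\mathbb E[\xi_t^2\mid X_t=x]$ is finite, unknown, and otherwise arbitrary. When labels and functions are bounded by $B$, van der Hoeven [2026] constructs, for any prior $\pi$, an estimator such that with probability at least $1-\delta$,

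$$\mathbb E_X|\widehat f(X)-f^\star(X)|\le C\sqrt{\frac{\mathbb E_X[\sigma(X)]\,\Gamma}{n}}+\frac{CB\,\Gamma}{n},\tag{1}$$

where $\Gamma$ is $\log(1/(\delta\pi(f^\star)))$ plus a doubly logarithmic term.

Bound (1) does not say where the error is located. If half of the population is measured precisely and the other half poorly, it allows equally large errors on both halves. Our goal is to control the *relative error*

$$R_f(x)=\frac{|f(x)-f^\star(x)|}{\sqrt{\sigma(x)}},\qquad R=R_{\widehat f}(X),\tag{2}$$

at a fresh point $X$. A *loss* is a bounded nondecreasing function $\ell$ on $[0,\infty]$ with $\ell(0)=0$. The main examples are $\ell_p(r)=\min\{1,r^p\}$ and $\ell_\infty(r)=\mathbf 1\{r\ge1\}$.

Suppose first that the noise is Gaussian and $\sigma$ is known. The squared Hellinger distance between the data distributions of $f$ and $f^\star$ is then $2\mathbb E_X[1-e^{-R_f^2/8}]$. Classical bounds for finite classes [Barron and Cover, 1991] therefore make $\min\{1,R\}$ of order $\sqrt{\log|\mathcal F|/n}$ in $L_p$ for all $p\le2$. When $\sigma$ is unknown it cannot be estimated, since each covariate may appear only once. Which powers $p$ survive?

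The answer depends on the *noise model*, that is, the set of laws that $\xi_t$ may have given $X_t=x$. We consider four models, all with finite variance.

- $\mathcal N_0$ contains all laws with mean zero.
- $\mathcal N_{\rm sym}$ contains all symmetric laws.
- $\mathcal N_{\rm uni}$ contains the symmetric unimodal laws. By Khinchine [1938], these are the laws of $AU$ with $U$ uniform on $[-1,1]$ and $A\ge0$ independent of $U$.
- $\mathcal N_\varphi$ contains the laws of $aZ$ for $a\ge0$, where $Z$ has density $\varphi$. Here $\varphi$ is a *shape*: a bounded even density with variance one that is positive and Lipschitz in a neighborhood of zero.

For a shape $\varphi$ define

$$M_\varphi(p)=\int_0^\infty\frac{\varphi(0)-\varphi(z)}{z^p}\,dz,\qquad p^\star(\varphi)=\min\Big(\{\tfrac32\}\cup\{p\in(1,2):M_\varphi(p)=0\}\Big).$$

The function $M_\varphi$ is continuous on $(1,2)$, and $(p-1)M_\varphi(p)\to\varphi(0)>0$ as $p\downarrow1$. Hence $p^\star>1$, and $M_\varphi>0$ on $(1,p^\star)$.

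**Contributions.**

- **A reduction to one dimension.** Theorem 1 turns an inequality for one odd function of one noise variable into a bound on the relative error for any class. It also holds for adversarial covariates and variances.
- **Bounds that adapt to the noise model.** Theorem 2 gives a single estimator that attains every power below $p^\star(\varphi)$, for all shapes $\varphi$ at once. It also covers $\mathcal N_{\rm sym}$ and $\mathcal N_{\rm uni}$.
- **The critical power.** Theorem 3 shows that $p^\star(\varphi)$ cannot be exceeded even when $\varphi$ is known. It also settles $\mathcal N_{\rm sym}$ and $\mathcal N_0$.
- **General losses.** For Gaussian and symmetric unimodal noise, Theorem 4 identifies the error distributions that an adversary can force. This gives the minimax risk of every loss with no logarithmic gap.

With $\varepsilon=\log|\mathcal F|/n$, the minimax probability that the error is at least one local standard deviation has the following order.

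| Noise model | $\mathbb P(R\ge1)$ |
|---|---|
| Gaussian, or $\mathcal N_{\rm uni}$ | $\varepsilon^{3/4}$ |
| $\mathcal N_\varphi$ | $\varepsilon^{p^\star(\varphi)/2+o(1)}$ |
| $\mathcal N_{\rm sym}$ | $\varepsilon^{1/2}$ |
| $\mathcal N_0$ | $1$ |

**Related Work** Bound (1) builds on Foster and Krishnamurthy [2021] and Li and Jun [2025]. Baraud and Maillard [2025] treat heteroscedastic and heavy-tailed errors, and Li, Han, and Jun [2026] treat misspecification. These works bound an unnormalized error by a global measure of the noise.

The closest local results concern estimation of a common mean from observations with unknown, unequal variances [Chierichetti et al., 2014]. Suppose that $m$ of $n$ Gaussian observations have variance at most one. Up to logarithmic factors, the optimal error is $(n/m^4)^{1/6}$ for $m\ge n^{1/4}$ and $(n/m^4)^{1/2}$ for $\log n\ll m\le n^{1/4}$ [Liang and Yuan, 2020, Compton and Valiant, 2024]. Han, Shetty, and Shkrob [2026] derive these rates from a Hellinger inequality for normal scale mixtures. Compton and Schramm [2026] obtain the corresponding threshold $d^{3/4}n^{1/4}$ for linear regression with oblivious noise. The exponent $3/4$ and the two regimes in our tail bound (4) come from this literature, as does the use of one wide Gaussian component in lower bounds. Theorem 4 treats arbitrary classes, covariate-dependent variances, and all noise scales jointly. We know of no earlier appearance of the exponent $p^\star(\varphi)$.

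Our algorithm combines several known ideas. The roles of the two learners are those of van der Hoeven [2026], and the updates are those of Prod [Cesa-Bianchi et al., 2007]. Estimation by pairwise tests goes back to Le Cam [1973] and Birgé [1983]. Odd functions give fair bets under symmetry [Ramdas et al., 2020], and Compton and Valiant [2024, 2025] locate a center by testing symmetry around candidates. The Fisher information of densities with cusps is a classical subject [Ibragimov and Has'minskii, 1981].

**Notation** We set $0/0=0$, $c/0=\infty$ for $c>0$, and $\operatorname{sign}(0)=0$. The map $\operatorname{clip}$ projects onto $[-1,1]$. Constants $c,C>0$ may change from line to line and are absolute unless stated otherwise. For finite measures, $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use that $H$ is a metric, and that $H^2$ is subadditive over sums of measures and over products of probability measures. For probability measures, total variation is at most $H$.

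## 2 Algorithm

Learner $\mathcal A$ keeps weights on candidates $f$. Learner $\mathcal B$ keeps weights on objections, each consisting of a rival $g\in\mathcal F$ and a test. A *test* is an odd measurable function $\psi:\mathbb R\to[-\frac14,\frac14]$. Because the noise level is unavailable, the residual of $f$ is measured in units of its disagreement with $g$:

$$u_t(f,g)=\frac{Y_t-f(X_t)}{g(X_t)-f(X_t)},$$

with $u_t(f,g)=0$ when the denominator vanishes. If $f=f^\star$ and the noise is symmetric, then $\psi(u_t)$ has mean zero. If $g=f^\star$ and $f(X_t)\ne f^\star(X_t)$, then $u_t=1+V$, where $V$ is a rescaled noise variable with standard deviation $1/R_f(X_t)$.

**Algorithm 1: Two learners with odd tests**

**Input** A prior $\pi$ on $\mathcal F$ and a prior $\nu$ on a countable set of tests.

Set $w_1^A=\pi$ and $w_1^B=\pi\otimes\nu$.

**for** $t=1,\dots,n$ **do**

1. Let $b_t(f,g,\psi)=1/(1+\psi(u_t(f,g)))$. Extend $b_t$ to distributions by averaging, and let $\bar b_t=b_t(w_t^A,w_t^B)$.
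2. Set $w_{t+1}^A(f)=w_t^A(f)\,b_t(f,w_t^B)/\bar b_t$.
3. Set $w_{t+1}^B(g,\psi)=w_t^B(g,\psi)\,\big(2-b_t(w_t^A,g,\psi)\big)/(2-\bar b_t)$.

**end**

**Output** $\widehat f$, where $\widehat f(x)$ is the smallest median of $f(x)$ under $f\sim\frac1n\sum_{t=1}^nw_t^A$.

Let $\ell$ be a loss and $\eta\ge0$. We say that $\psi$ has *edge $(\ell,\eta)$ on $\mathcal N$* if every $V$ with law in $\mathcal N$ satisfies

$$\mathbb E\big[\psi(1+V)-4\psi(1+V)^2\big]\ge\ell\big(1/\operatorname{sd}(V)\big)-\eta.\tag{3}$$

**Theorem 1.** *Let the noise model $\mathcal N\subseteq\mathcal N_{\rm sym}$ be closed under scaling. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathbb E_X[\ell(R)]\le2\eta+\frac4n\log\frac{2}{\delta\,\pi(f^\star)\nu(\psi)}$$

*simultaneously for all $\psi$ in the support of $\nu$ and all edges $(\ell,\eta)$ of $\psi$ on $\mathcal N$. For each such $(\psi,\ell,\eta)$, the bound also holds in expectation over $D_n$, with $2/\delta$ replaced by $1$.*

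*The same holds if an adversary chooses $X_t$ and a noise law in $\mathcal N$, of variance $\sigma_t$, from the past. In that case $\mathbb E_X[\ell(R)]$ is replaced by $\frac1n\sum_t\ell\big(|\widehat y_t-f^\star(X_t)|/\sqrt{\sigma_t}\big)$, where $\widehat y_t$ is a median of $f(X_t)$ under $w_t^A$.*

*Proof.* All payoffs $b_t$ lie in $[\frac45,\frac43]$, so the updates produce probability distributions. Since $\bar b_t(2-\bar b_t)\le1$,

$$1\ge w_{n+1}^A(f^\star)\,w_{n+1}^B(f^\star,\psi)\ge\pi(f^\star)^2\nu(\psi)\prod_{t=1}^nb_t(f^\star,w_t^B)\prod_{t=1}^n\big(2-b_t(w_t^A,f^\star,\psi)\big).$$

Let $\mathbb E_t$ condition on $D_{t-1}$, and put

$$e_t(\psi)=\sum_fw_t^A(f)\,\mathbb E_t\big[(\psi-4\psi^2)(u_t(f,f^\star))\big].$$

By symmetry, $\mathbb E_t[1/b_t(f^\star,g,\psi)]=1$ for all $(g,\psi)$. For $|x|\le\frac14$ we have

$$\Big(2-\frac1{1+x}\Big)^{-1}=1-x+\frac{2x^2}{1+2x}\le1-x+4x^2.$$

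Convexity of the reciprocal now gives

$$\mathbb E_t\frac1{b_t(f^\star,w_t^B)}\le1,\qquad\mathbb E_t\frac1{2-b_t(w_t^A,f^\star,\psi)}\le e^{-e_t(\psi)}.$$

Consequently the variables

$$N^A=\prod_t\frac1{b_t(f^\star,w_t^B)},\qquad N^\psi=\prod_t\frac{e^{e_t(\psi)}}{2-b_t(w_t^A,f^\star,\psi)}$$

have expectation at most one. The first display of the proof reads

$$\sum_te_t(\psi)\le\log\frac{N^AN^\psi}{\pi(f^\star)^2\nu(\psi)}.$$

By Markov's inequality, with probability at least $1-\delta$ both $N^A$ and $\sum_\psi\nu(\psi)N^\psi$ are at most $2/\delta$. On this event $\sum_te_t(\psi)\le2\log\frac2{\delta\pi(f^\star)\nu(\psi)}$ for all $\psi$. For the bound in expectation, use instead that $\mathbb E\log N^A\le0$ and $\mathbb E\log N^\psi\le0$.

By (3), $e_t(\psi)\ge\sum_fw_t^A(f)\mathbb E_X[\ell(R_f)]-\eta$. Points with $f(x)=f^\star(x)$ are covered because they contribute $0\ge\ell(0)-\eta$. At each $x$, at least half of the averaged weight lies on functions that are at least as far from $f^\star(x)$ as the median is. Hence

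$$\ell(R_{\widehat f}(x))\le\frac2n\sum_t\sum_fw_t^A(f)\,\ell(R_f(x)),$$

which proves the i.i.d. statement. In the adversarial case, let $\mathbb E_t$ also condition on $X_t$ and the noise law, and apply the median argument in each round. □

Every test is a fair bet against $f^\star$ under every symmetric noise law. A test that does not suit the actual noise therefore costs only its share of the prior. This allows one algorithm to serve all shapes.

## 3 Bounds on the Relative Error

We use three families of tests. In the first two, $\lambda=2^{-i}$ with $i\ge2$.

**(T1)** $\psi(u)=\lambda\operatorname{clip}(u/k)$, where $k=2^j$ and $j\ge2$.

**(T2)** $\psi(u)=\lambda\operatorname{sign}(u)\,(1+|\theta u|^\gamma)^{-\alpha/\gamma}$, where $\alpha,\gamma,\theta\in(0,1)$ are rational.

**(T3)** For an integer $m\ge0$, $\beta=2^{-m}$, and a nonnegative Euclidean unit vector $v=(v_j)_{|j|\le m}$,

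$$\psi_{m,v}(u)=\frac{\operatorname{sign}(u)}{32}\Big(\beta+\omega\big(\big||u|-1\big|\big)\Big),\qquad\omega(a)=\frac{\sqrt\beta}5\sum_{|j|\le m}v_j2^{j/2}\mathbf 1\{a\le3\cdot2^{-j}\}.$$

Give weight $(ij)^{-2}$ to a test in (T1). Give weight $(il)^{-2}$ to a test in (T2), where $l$ is the position of $(\alpha,\gamma,\theta)$ in a fixed enumeration. In (T3), give weight $(m+1)^{-3}$ to each coordinate vector $v$. Also give weight $(m+1)^{-2}5^{-2m-1}$ to each point of a $\frac12$-net of the nonnegative unit vectors, chosen with at most $5^{2m+1}$ points. These weights are summable. Let $\nu^\circ$ be their normalization.

For a random variable $\rho\in[0,\infty]$ and $\varepsilon\in(0,1]$, define

$$J_\varepsilon(\rho)=\varepsilon^{-3/4}\Big(\int_0^{1/\sqrt\varepsilon}\min\{r,1\}^2\,\mathbb P(\rho\ge r)^2\,dr\Big)^{1/2}.$$

**Theorem 2.** *Run Algorithm 1 with priors $\pi$ and $\nu^\circ$, and let $\Gamma=\log\frac{3+\log n}{\delta\pi(f^\star)}$. With probability at least $1-\delta$ the following hold.*

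*(i) Under $\mathcal N_{\rm sym}$, for all $r>0$, $\ \mathbb P_X(R\ge r)\le C\sqrt{\Gamma/n}\,/\min\{r,1\}$.*

*(ii) Under $\mathcal N_\varphi$, for all $0<p<p^\star(\varphi)$, $\ \big(\mathbb E_X[\ell_p(R)]\big)^{1/p}\le C_{\varphi,p}\sqrt{\Gamma/n}$.*

*(iii) Under $\mathcal N_{\rm uni}$, for all $r>0$,*

$$\mathbb P_X(R\ge r)\le C\Big(\frac\Gamma n\Big)^{3/4}\big(r^{-3/2}+r^{-1/2}\big)+\frac{C\,\Gamma}n.\tag{4}$$

*Moreover, under $\mathcal N_{\rm uni}$, the law of $R$ given $D_n$ satisfies $J_{\varepsilon'}(R)\le C$ for $\varepsilon'=\min\{1,(\Gamma+\log n)/n\}$.*

*Proof sketch.* Each part follows from Theorem 1 and an edge for one family of tests. For (ii), consider $\operatorname{sign}(u)|u|^{1-p}$ at $u=1+aZ$ with $a$ large. Its mean is approximately $2(p-1)M_\varphi(p)a^{-p}$. Its second moment is of order $a^{2-2p}$ if $p<3/2$, and infinite otherwise. This suggests both constraints in the definition of $p^\star$.

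However, this function is unbounded, and its mean may be negative at moderate $a$. The tests (T2) begin as a sign test and change their exponent slowly from $0$ to $1-p$. At every noise scale they resemble a pure power, so their mean stays positive provided that $M_\varphi>0$ on all of $(1,p]$. The full proof is in Appendix A. □

The algorithm has no input that depends on $\sigma$, $\varphi$, or $\delta$. Neither the labels nor the functions need to be bounded. In (i) and (iii), the shape of the noise may vary with $x$.

### 3.1 Example applications

**Shapes with every critical power.** If $\varphi$ is unimodal, then $M_\varphi>0$ and $p^\star=3/2$. This covers Gaussian, Laplace, and uniform noise. Now let $\varphi_k(z)$ be proportional to $(1+kz^2)e^{-z^2/2}$ with $k>0$, rescaled to variance one. Rescaling does not move the zeros of $M_\varphi$. Integration by parts gives

$$\int_0^\infty\frac{1-(1+kz^2)e^{-z^2/2}}{z^p}\,dz=\Big(\frac1{p-1}-k\Big)\int_0^\infty z^{2-p}e^{-z^2/2}\,dz,$$

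and therefore

$$p^\star(\varphi_k)=\min\{3/2,\ 1+1/k\}.$$

The density becomes bimodal at $k=1/2$, but the critical power does not change until $k=2$. It then decreases continuously to $1$.

**Online prediction.** Call round $t$ a mistake if the relative error of $\widehat y_t$ is at least one. By the second part of Theorem 1, the proof of Theorem 2 applies to the empirical distribution of the relative errors. Against adversarial covariates and variances, the number of mistakes is therefore

- $O(n^{1/4}\Gamma^{3/4}+\Gamma)$ under $\mathcal N_{\rm uni}$,
- $O(n^{1-p/2}\Gamma^{p/2})$ for each $p<p^\star(\varphi)$ under $\mathcal N_\varphi$,
- $O(\sqrt{n\Gamma})$ under $\mathcal N_{\rm sym}$.

The lower bounds below apply to each round of an online predictor, so the exponents are optimal even for i.i.d. data.

**Subpopulations.** Suppose that the functions in $\mathcal F$ are bounded by $B$ and the noise is in $\mathcal N_{\rm uni}$. If $\sigma\le s^2$ on a set $S$, then

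$$\mathbb E_X\big[|\widehat f-f^\star|\mathbf 1_S\big]\le\int_0^{2B}\mathbb P_X(R\ge y/s)\,dy.$$

Bound the integrand by the smaller of $1$ and (4), and write $\varepsilon=\Gamma/n$. The integral is at most $C(s\varepsilon^{1/2}+\sqrt{Bs}\,\varepsilon^{3/4}+B\varepsilon)$. The middle term is the geometric mean of the other two. Thus (1) holds on all sets $S$ simultaneously, with $\sup_S\sigma$ in place of $\mathbb E_X[\sigma(X)]$.

## 4 Minimax Bounds

Fix integers $N\ge2$ and $n\ge\log N$, and put $\varepsilon=(\log N)/n$. The minimax risk is

$$\mathfrak R(\ell,\mathcal N)=\sup_{\mathcal X,\ |\mathcal F|\le N}\ \inf_{\widehat f}\ \sup\ \mathbb E[\ell(R)].$$

The inner supremum is over the covariate distribution, the target $f^\star\in\mathcal F$, and conditional noise laws in $\mathcal N$. The estimator may depend on $\ell$ and $\mathcal N$.

**Theorem 3.** *(i) Let $\varphi$ be a shape. For $0<p<p^\star(\varphi)$, we have $\mathfrak R(\ell_p,\mathcal N_\varphi)\asymp\varepsilon^{p/2}$. For $p^\star(\varphi)\le p\le\infty$ and every $\zeta>0$,*

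$$c\,\varepsilon^{p^\star(\varphi)/2+\zeta}\le\mathfrak R(\ell_p,\mathcal N_\varphi)\le C\,\varepsilon^{p^\star(\varphi)/2-\zeta}.$$

*The constants in this part depend only on $\varphi$, $p$, and $\zeta$.*

*(ii) For every $r>0$, $\ \mathfrak R(\mathbf 1\{\cdot\ge r\},\mathcal N_{\rm sym})\asymp\min\{1,\sqrt\varepsilon/\min\{r,1\}\}$.*

*(iii) For every loss, $\mathfrak R(\ell,\mathcal N_0)\ge\ell(\infty)/24$, even if labels and functions are restricted to $[-1,1]$.*

The proof is in Appendix B. In the lower bounds, the adversary draws the standard deviation $S$ independently at each covariate, so the learner sees only the mixture $SZ$. If $\mathbb P(S\le s)\approx s^q$, the mixture density has a cusp proportional to $M_\varphi(q)|y|^{q-1}$ at its center. A sharp cusp would reveal the center. For $q>3/2$ the cusp is mild enough to have finite Fisher information. At a zero of $M_\varphi$ it disappears, because the contributions of different scales cancel.

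Part (iii) is set in the model of (1). In its proof, a third of the population is noiseless on average, and every estimator errs by order $\sqrt\varepsilon$ on a constant fraction of that third. Some assumption beyond the conditional mean is thus necessary for a local guarantee.

## 5 General loss functions

For Gaussian and unimodal noise, the condition $J_\varepsilon\le1$ describes the error distributions that can be forced, up to a constant factor in probability. Let

$$\mathcal V_\varepsilon(\ell)=\sup\{\mathbb E[\ell(\rho)]:J_\varepsilon(\rho)\le1\},$$

and let $\mathcal N_{\rm Gauss}$ be $\mathcal N_\varphi$ for the standard normal shape.

**Theorem 4.** *There are absolute constants $c,C>0$ such that for every loss $\ell$, every $N\ge2$, and every $n\ge\log N$,*

$$c\,\mathcal V_\varepsilon(\ell)\le\mathfrak R(\ell,\mathcal N_{\rm Gauss})\le\mathfrak R(\ell,\mathcal N_{\rm uni})\le C\,\mathcal V_\varepsilon(\ell).$$

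*In particular, for both models and with constants depending only on $p$,*

$$\mathfrak R(\ell_p,\cdot)\asymp\begin{cases}\varepsilon^{p/2},&0<p<3/2,\\ \varepsilon^{3/4}\sqrt{\log(e/\varepsilon)},&p=3/2,\\ \varepsilon^{3/4},&3/2<p\le\infty.\end{cases}$$

The proof is in Appendix C. Knowing that the noise is Gaussian is thus worth only a constant factor over knowing that it is symmetric and unimodal.

The factor $\sqrt{\log(e/\varepsilon)}$ comes from treating all noise scales jointly. Our lower bound with a single scale misses it, and integrating the tail bound (4) gives a full logarithm.

The upper bound uses one test chosen for $\ell$. The estimator of Theorem 2 needs no such choice. By Theorem 2(iii) and inequality (7) below, it satisfies $\mathbb E_X[\ell(R)]\le C\,\mathcal V_{\varepsilon'}(\ell)$ for all losses at once, with probability at least $1-\delta$.

## 6 Conclusion

Under symmetric noise, the error of a regression estimate can be controlled relative to the local noise level without any model for that level. The attainable powers are bounded by $3/2$ and by the first zero of $M_\varphi$. A single pair of online learners reaches this limit for every shape.

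Three questions remain. At and above the critical power, Theorem 3 determines the exponent for multimodal shapes but not the lower-order factors. We have not determined the critical power of an asymmetric shape. Finally, Algorithm 1 uses $|\mathcal F|^2$ operations per test and round, and $\nu^\circ$ has infinite support, so our results do not provide efficient methods for large classes.

## A Proof of Theorem 2

We work on the event of Theorem 1 and use the edges computed in Appendix D. Put $\varepsilon=\Gamma/n\ge1/n$. The bounds involving $\Gamma/n$ are trivial if $\varepsilon>1$, and $J_1\le1$ always. We may therefore assume that $\varepsilon\le1$.

**Part (i).** It suffices to consider $r\in[\sqrt\varepsilon,1]$. Choose the test in (T1) with $\lambda\in(\sqrt\varepsilon/8,\sqrt\varepsilon/4]$ and $k\in[3/r,6/r)$. Its indices are $O(1+\log n)$, so $\log(1/\nu^\circ(\psi))\le C\Gamma$. By Lemma 5,

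$$\frac{\lambda r}8\,\mathbb P_X(R\ge r)\le8\lambda^2+C\varepsilon,$$

which is the claim.

**Part (ii).** By Jensen's inequality it suffices to consider rational $p\in(1,p^\star)$. Take the test of Lemma 6 with $\lambda\in(\varepsilon^{1-p/2}/8,\varepsilon^{1-p/2}/4]$. Then $\log(1/\nu^\circ(\psi))\le C_{\varphi,p}\Gamma$ and $\lambda^{2/(2-p)}\le\varepsilon$. Hence

$$\mathbb E_X[\ell_p(R)]\le C_{\varphi,p}\,\varepsilon/\lambda\le C_{\varphi,p}\,\varepsilon^{p/2}.$$

**Part (iii).** Choose $m$ such that $\beta=2^{-m}\in(\sqrt\varepsilon/2,\sqrt\varepsilon]$. For a random variable $\rho$, define the vector $T(\rho)$ by

$$T_j(\rho)=2^{j/2}\min\{1,2^j\}\,\mathbb P(\rho\ge2^j),\qquad|j|\le m.$$

Whenever $\log(1/\nu^\circ(\psi_{m,v}))\le Cn\varepsilon$, Lemma 7 and Theorem 1 give

$$\langle v,T(R)\rangle\le C\varepsilon/\sqrt\beta\le C\varepsilon^{3/4}.\tag{5}$$

This applies to all coordinate vectors, which proves (4) for $2^{-m}\le r\le2^m$. For $r>2^m$, use $\mathbb P_X(R\ge2^m)\le C\varepsilon$. For $r<2^{-m}$ the bound is trivial, since $\varepsilon^{3/4}r^{-3/2}\ge1$.

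Splitting the integral that defines $J_\varepsilon$ into $[0,\beta]$ and dyadic intervals gives

$$\varepsilon^{3/2}J_\varepsilon(\rho)^2\le\beta^3/3+4\|T(\rho)\|_2^2.$$

Therefore

$$\max\{1,J_\varepsilon(\rho)\}\le1+2\varepsilon^{-3/4}\|T(\rho)\|_2.\tag{6}$$

If $\varepsilon'<1$, repeat the choice of $m$ with $\varepsilon'$ in place of $\varepsilon$. Since $m=O(1+\log n)$, inequality (5) now applies to every point of the net. Some net point satisfies $\langle v,T(R)\rangle\ge\|T(R)\|_2/2$. Hence (6) gives $J_{\varepsilon'}(R)\le C$. □

## B Proof of Theorem 3

**Upper bounds.** Use the uniform prior $\pi$, and let $\nu$ be a point mass on the test chosen in Appendix A, now with $\varepsilon=(\log N)/n$. The expectation form of Theorem 1 gives the upper bound in (ii), and the upper bound in (i) for $p<p^\star$. For $p\ge p^\star$, use $\ell_p\le\ell_{p'}$ with $p'<p^\star$ close to $p^\star$.

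**Lower bound in (i).** If $p^\star<3/2$, let $q=p^\star$. Otherwise let $q$ be any number in $(3/2,2)$. Let $S$ have the Gamma distribution with shape parameter $q$, independently of $Z$. By Lemma 9, the density $m$ of $SZ$ has finite Fisher information $I$.

For $L>0$, the laws of $1+LSZ$ and $-1+LSZ$ have squared Hellinger distance

$$\big\|\sqrt m(\cdot-1/L)-\sqrt m(\cdot+1/L)\big\|_2^2\le\frac4{L^2}\,\big\|(\sqrt m)'\big\|_2^2=\frac I{L^2}.$$

Take $L=\sqrt{8I/\varepsilon}$. Lemma 8, applied with standard deviation $LS$, gives

$$\mathfrak R(\ell_p,\mathcal N_\varphi)\ge\tfrac18\,\mathbb E[\ell_p(1/(LS))].$$

The event $\{S\le1\}$ shows that this is at least $c\,\varepsilon^{p/2}$ for finite $p$. The event $\{LS\le1\}$ shows that it is at least $c\,\varepsilon^{q/2}$ for all $p\le\infty$. Here $c$ depends on $\varphi$, $p$, and $q$. If $p^\star=3/2$, choose $q\le3/2+2\zeta$.

**Lower bound in (ii).** Let $\beta=\sqrt{\varepsilon/8}$, and let $K$ be an integer variable with $\mathbb P(K=k)\propto e^{-\beta|k|}$. Let the random noise law be uniform on $\{\pm2|K|\}$. The two mixtures in Lemma 8 are the laws of $2K+1$ and $2K-1$. Their likelihood ratio lies in $[e^{-\beta},e^\beta]$, so

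$$H^2\le(e^{\beta/2}-1)^2\le\beta^2=\varepsilon/8.$$

With $j=\lfloor1/(2r)\rfloor$,

$$\mathbb P(2|K|\le1/r)=1-\frac{2e^{-\beta(j+1)}}{1+e^{-\beta}}\ge1-e^{-\beta(j+1/2)}\ge1-e^{-\beta/(4\min\{r,1\})}.$$

Lemma 8 completes the proof of (ii).

**Part (iii).** Let $L=7/\sqrt\varepsilon$. With probability $1/3$, let the noise law be a point mass at zero. Otherwise use the law under which $1+\xi$ equals $-1$ with probability $1/2$ and equals $\pm L$ with probability $(1\pm3/L)/4$. Under this law $\mathbb E\xi=0$.

The mixture law of $1+\xi$ has mass $1/3$ at each of $\pm1$ and mass $(1\pm3/L)/6$ at $\pm L$. Its squared Hellinger distance from its reflection is

$$\tfrac23\big(1-\sqrt{1-9/L^2}\big)\le6/L^2\le\varepsilon/8.$$

Lemma 8 gives the claim. Dividing labels and functions by $L$ places them in $[-1,1]$ and leaves $R$ unchanged. □

## C Proof of Theorem 4

**Upper bound.** Replacing $\rho$ by zero with a fixed probability scales $J_\varepsilon(\rho)$ and $\mathbb E[\ell(\rho)]$ by the same factor. Hence every $\rho$ satisfies

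$$\mathbb E[\ell(\rho)]\le\max\{1,J_\varepsilon(\rho)\}\,\mathcal V_\varepsilon(\ell).\tag{7}$$

Choose $m$ and $T$ as in Appendix A. Run Algorithm 1 with the uniform prior and the single test $\psi_{m,v}$. The expectation form of Theorem 1 and Lemma 7 give

$$\langle v,T(R)\rangle\le C_1\varepsilon^{3/4}.$$

Here the law of $R$ includes the randomness of the sample, and the absolute constant $C_1$ does not depend on $v$.

It remains to choose $v$. Consider the set

$$\mathcal K=\big\{T(\rho):\mathbb E[\ell(\rho)]>(3+2C_1)\mathcal V_\varepsilon(\ell)\big\}.$$

It is convex, because $T(\rho)$ and $\mathbb E[\ell(\rho)]$ are linear in the law of $\rho$. If it is empty, there is nothing to prove. Otherwise, (6) and (7) show that all its points have norm at least $(1+C_1)\varepsilon^{3/4}$.

Let $v$ be the direction of the point of smallest norm in the closure of $\mathcal K$. Then $v$ is nonnegative, and $\langle v,x\rangle\ge(1+C_1)\varepsilon^{3/4}$ for all $x\in\mathcal K$. For this $v$ we have $T(R)\notin\mathcal K$, and so $\mathbb E[\ell(R)]\le(3+2C_1)\mathcal V_\varepsilon(\ell)$.

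**Lower bound.** Let $J_\varepsilon(\rho)\le1$ and write $G(r)=\mathbb P(\rho\ge r)$. Put $L=8/\sqrt\varepsilon$ and $\tau=1/120$. Draw a standard deviation $s$ that equals $\min\{1/\rho,L\}$ with probability $\tau$ and equals $L$ otherwise. Then $\mathbb E[\ell(1/s)]\ge\tau\mathbb E[\ell(\rho)]$. By Lemma 8, it suffices to show that the Gaussian mixtures $P_\pm$ centered at $\pm1$ satisfy $H^2(P_+,P_-)\le\varepsilon/8$.

Let $\mathsf n_s$ be the centered normal density with standard deviation $s$. Split $P_\pm$ into three parts. The first two have densities

$$g_\pm=(1-\tau)\mathsf n_L(\cdot\mp1),\qquad h_\pm=\tau\,\mathbb E\big[\mathsf n_{\min\{1/\rho,L\}}(\cdot\mp1)\,\mathbf 1\{\rho\le\varepsilon^{-1/2}\}\big].$$

The third has mass at most $\tau G(\varepsilon^{-1/2})$. Since $\int_0^{1/\sqrt\varepsilon}\min\{r,1\}^2dr\ge1/(3\sqrt\varepsilon)$, the condition $J_\varepsilon(\rho)\le1$ implies $G(\varepsilon^{-1/2})\le\sqrt3\,\varepsilon$. The third part thus contributes at most $2\sqrt3\,\tau\varepsilon\le\varepsilon/16$ to $H^2$.

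Let $g_0=(1-\tau)\mathsf n_L$. Then $H^2(g_\pm,g_0)\le2(1-e^{-1/(8L^2)})\le1/(4L^2)$. The triangle inequality gives

$$H(g_++h_+,\,g_-+h_-)\le\frac1L+H(g_0+h_+,\,g_0+h_-)\le\frac1L+\Big(\int\frac{(h_+-h_-)^2}{2\,\mathsf n_L}\Big)^{1/2}.\tag{8}$$

To bound the integral, let $0<s,s'\le L$, $D^2=s^2+s'^2$, and $\bar s=ss'/D$. Note that $\bar s^2\le L^2/2$. For $\mu,\mu'\in\{\pm1\}$ and $\bar\mu=(\mu s'^2+\mu's^2)/D^2$, Gaussian integration gives

$$\int\frac{\mathsf n_s(y-\mu)\,\mathsf n_{s'}(y-\mu')}{\mathsf n_L(y)}\,dy=\frac{L}{D\sqrt{1-\bar s^2/L^2}}\exp\Big(\frac{\bar\mu^2}{2(L^2-\bar s^2)}-\frac{(\mu-\mu')^2}{2D^2}\Big).$$

Put $d_s=\mathsf n_s(\cdot-1)-\mathsf n_s(\cdot+1)$ and $\Phi(r)=\min\{r,r^3\}$. Using $L\ge8$ and $D^2\le2L^2$,

$$\int\frac{d_sd_{s'}}{\mathsf n_L}\le\frac{2\sqrt2L}D\big(e^{1/L^2}-e^{-2/D^2}\big)\le12L\,\Phi(1/D).$$

Let $\rho'$ be an independent copy of $\rho$, and take $s=\min\{1/\rho,L\}$ and $s'=\min\{1/\rho',L\}$. Then $1/D\le\max\{\min\{\rho,\rho'\},1/L\}$. Moreover,

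$$\mathbb E\,\Phi\big(\min\{\rho,\rho',\varepsilon^{-1/2}\}\big)=\int_0^{1/\sqrt\varepsilon}\Phi'(r)G(r)^2\,dr\le3\varepsilon^{3/2}.$$

The integral in (8) is therefore at most

$$6\tau^2L\big(3\varepsilon^{3/2}+L^{-3}\big)\le192\tau^2\varepsilon\le\varepsilon/64.$$

So (8) is at most $\sqrt\varepsilon/4$, and $H^2(P_+,P_-)\le\varepsilon/16+\varepsilon/16=\varepsilon/8$.

**Power losses.** If $J_\varepsilon(\rho)\le1$ and $p<\infty$, the Cauchy–Schwarz inequality gives

$$\mathbb E[\ell_p(\rho)]=\int_0^1pr^{p-1}G(r)\,dr\le\varepsilon^{p/2}+p\,\varepsilon^{3/4}\Big(\int_{\sqrt\varepsilon}^1r^{2p-4}\,dr\Big)^{1/2}.$$

Together with $\ell_\infty\le\ell_2$, this proves the three upper bounds. For the lower bounds, let $G$ vanish on $(1,\infty)$, and on $(0,1]$ take respectively

$$G(r)=\mathbf 1\{r\le\sqrt\varepsilon\},\qquad G(r)=\frac{\min\{1,(\sqrt\varepsilon/r)^{3/2}\}}{\sqrt{\log(e/\varepsilon)}},\qquad G(r)=\varepsilon^{3/4}.$$

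Direct integration shows that each has $J_\varepsilon\le1$ and attains the stated order. □

## D Edges of the Tests

**Lemma 5.** *Let $r\in(0,1]$, $k\in[3/r,6/r]$, and $0<\lambda\le\frac14$. The test $\psi(u)=\lambda\operatorname{clip}(u/k)$ has edge $\big(\frac{\lambda r}8\mathbf 1\{\cdot\ge r\},\,4\lambda^2\big)$ on $\mathcal N_{\rm sym}$.*

*Proof.* By symmetry and monotonicity,

$$\mathbb E\psi(1+V)=\tfrac12\mathbb E[\psi(V+1)-\psi(V-1)]\ge\frac\lambda k\,\mathbb P(|V|\le k-1).$$

If $\operatorname{sd}(V)\le1/r$, this probability is at least $3/4$ by Chebyshev's inequality, because $k-1\ge2/r$. Finally, $\psi^2\le\lambda^2$. □

**Lemma 6.** *Let $\varphi$ be a shape and let $p=1+\alpha\in(1,p^\star(\varphi))$. There are rational $\gamma,\theta\in(0,1)$ and constants $c,C>0$, all depending only on $\varphi$ and $p$, with the following property. For every $0<\lambda\le\frac14$, the test (T2) has edge $(c\lambda\ell_p,\ C\lambda^{2/(2-p)})$ on $\mathcal N_\varphi$.*

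*Proof.* Constants in this proof depend on $\varphi$ and $p$. Put $h(x)=(1+x^\gamma)^{-\alpha/\gamma}$ and $\psi_0(u)=\operatorname{sign}(u)h(\theta|u|)$. The main task is to choose $\gamma$ and $\theta$ so that

$$\mathbb E\,\psi_0(1+aZ)\ge c_0\min\{1,a^{-p}\}\qquad\text{for all }a\ge0.\tag{9}$$

*Step 1: an identity.* Let $a>0$, $u=1/a$, and $s=\theta a$, so that $\psi_0(1+aZ)=\operatorname{sign}(u+Z)\,h(s|u+Z|)$. Let $\varphi_u(z)$ be the average of $\varphi$ over $[z-u,z+u]$, and set $\varphi_0=\varphi$. By symmetry of $Z$, for $z>0$,

$$\mathbb E\big[\operatorname{sign}(u+Z)\mathbf 1\{|u+Z|\le z\}\big]=2u\big(\varphi_u(0)-\varphi_u(z)\big).$$

The function $h$ decreases from $1$ to $0$. With $k_s(z)=s|h'(sz)|/h(s)$, we therefore have $h(sy)=h(s)\int_y^\infty k_s$, and in particular $\int_1^\infty k_s=1$. Define $E_u(z)=\varphi_u(0)\mathbf 1\{z\le1\}-\varphi_u(z)$. Fubini's theorem gives

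$$\mathbb E\,\psi_0(1+aZ)=2u\,h(s)\Big(\varphi_u(0)+\int_0^\infty k_s(z)E_u(z)\,dz\Big).\tag{10}$$

*Step 2: large noise.* The local exponent

$$\kappa(x)=-\frac{xh'(x)}{h(x)}=\frac{\alpha x^\gamma}{1+x^\gamma}$$

lies in $[0,\alpha]$ and satisfies $|\kappa(sx)-\kappa(s)|\le\gamma|\log x|$. In terms of $\kappa$,

$$k_s(z)=\frac{\kappa(sz)}z\exp\Big(-\int_1^z\kappa(sx)\frac{dx}x\Big).$$

Both $k_s(z)$ and $\kappa(s)z^{-1-\kappa(s)}$ are at most $\Omega(z)=\max\{1,z^{-1-\alpha}\}$. For each fixed $z$, their difference tends to zero as $\gamma\to0$, uniformly in $s$.

Next, $\int\Omega|E_0|<\infty$, and $\int\Omega|E_u-E_0|\to0$ as $u\to0$. On $(1,\infty)$ this follows from $\varphi_u\to\varphi$ in $L_1$. On $(0,1]$ it follows from dominated convergence. Indeed, $E_u\to E_0$ almost everywhere, and $|E_u(z)|\le Cz$ for all small $u$ because $\varphi$ is bounded and is Lipschitz near zero.

For $x\in[0,\alpha]$ define

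$$W(x)=\varphi(0)+x\int_0^\infty z^{-1-x}E_0(z)\,dz.$$

The bracket in (10) differs from $W(\kappa(s))$ by at most

$$|\varphi_u(0)-\varphi(0)|+\int\Omega|E_u-E_0|+\int\sup_{s>0}\big|k_s(z)-\kappa(s)z^{-1-\kappa(s)}\big|\,|E_0(z)|\,dz.$$

This bound does not depend on $s$. It tends to zero as $(u,\gamma)\to(0,0)$, the last term by dominated convergence.

The function $W$ is continuous, with $W(0)=\varphi(0)$ and $W(x)=xM_\varphi(1+x)$ for $x>0$. Since $p<p^\star$, its minimum $W_{\min}$ on $[0,\alpha]$ is positive. Fix a rational $\gamma\in(0,1)$ and $u_0\in(0,1)$ such that the bracket is at least $W_{\min}/2$ for all $u\le u_0$ and all $s>0$. For every $\theta\le1$ and $a\ge1/u_0$, we obtain

$$\mathbb E\,\psi_0(1+aZ)\ge W_{\min}\,\frac{h(\theta a)}a\ge W_{\min}\,2^{-\alpha/\gamma}a^{-p}.$$

*Step 3: small noise.* For $0\le a\le1/u_0$,

$$\mathbb E\,\psi_0(1+aZ)\ge\mathbb E\operatorname{sign}(1+aZ)-\mathbb E\big[1-h\big(\theta(1+|Z|/u_0)\big)\big].$$

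The first term is at least $\mathbb P(|Z|<u_0)>0$. The second tends to zero as $\theta\to0$. A small rational $\theta$ therefore gives (9).

*Step 4: the second moment.* We have $h(x)\le\min\{1,x^{-\alpha}\}$. Also $\sup_u\mathbb E|u+Z|^{-2\alpha}<\infty$, because $\varphi$ is bounded and $2\alpha<1$. Thus $\mathbb E\,\psi_0(1+aZ)^2\le C_0\min\{1,a^{-2\alpha}\}$.

With $x=\ell_p(1/a)$, the left side of (3) for the test $\lambda\psi_0$ is at least

$$c_0\lambda x-4C_0\lambda^2x^{2(p-1)/p}.$$

If $x^{(2-p)/p}\ge8C_0\lambda/c_0$, the subtracted term is at most $c_0\lambda x/2$. Otherwise it is at most $C\lambda^{2/(2-p)}$. □

**Lemma 7.** *The test $\psi_{m,v}$ has edge $(\ell,\beta^2)$ on $\mathcal N_{\rm uni}$, where*

$$\ell(r)=\frac{\sqrt\beta}{1440}\sum_{|j|\le m}v_j\,2^{j/2}\min\{1,2^j\}\,\mathbf 1\{r\ge2^j\}.$$

*Proof.* The function $\omega$ is nonincreasing, and $\omega\le\sqrt2/5$ by the Cauchy–Schwarz inequality. Since $\sum_{k\in\mathbb Z}2^{-|k|/2}\le6$,

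$$\int_0^\infty\omega^2=\frac{3\beta}{25}\sum_{i,j}v_iv_j2^{-|i-j|/2}\le\beta.$$

Write $32\psi_{m,v}=\psi_1+\psi_2$, where $\psi_1(u)=\beta\operatorname{sign}(u)$. First let $V$ be uniform on $[-a,a]$, and evaluate all functions at $1+V$.

- If $a\le1$, then $\psi_1=\beta$ and $\psi_2=\omega(|V|)\ge\omega(a)$ almost surely, and $\psi_2^2\le\psi_2$.
- If $a>1$, an odd function integrates to zero over $[1-a,a-1]$, so only $[a-1,a+1]$ contributes to its mean. This gives $\mathbb E\psi_1=\beta/a$ and $\mathbb E\psi_2\ge\omega(a)/a$. Also $\mathbb E\psi_2^2\le\frac4{2a}\int\omega^2\le2\mathbb E\psi_1$.

In both cases $\mu=\mathbb E[\psi_1+\psi_2]$ is at least $\min\{1,1/a\}\omega(a)$, and $\mathbb E(\psi_1+\psi_2)^2\le2\beta^2+4\mu$. Hence

$$\mathbb E[\psi_{m,v}-4\psi_{m,v}^2]\ge\frac\mu{32}-\frac{2\beta^2+4\mu}{256}\ge\frac{\min\{1,1/a\}\,\omega(a)}{64}-\beta^2.$$

In general $V=AU$. If $\operatorname{sd}(V)=1/r$, then $\mathbb EA^2=3/r^2$, so $\mathbb P(A\le3/r)\ge2/3$. Averaging over $A$ bounds the left side of (3) from below by

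$$\frac1{288}\min\{1,r\}\,\omega(3/r)-\beta^2\ge\ell(r)-\beta^2.\qquad\square$$

## E Tools for the Lower Bounds

The first lemma applies the method of Assouad [1983] with a randomly drawn variance function.

**Lemma 8.** *Draw a random law $Q$ from a noise model $\mathcal N$ that is closed under reflection. Let $s$ be its standard deviation, and draw $\xi\sim Q$. Let $P_\pm$ be the unconditional laws of $\pm(1+\xi)$. If $H^2(P_+,P_-)\le\varepsilon/8$, then $\mathfrak R(\ell,\mathcal N)\ge\frac18\mathbb E[\ell(1/s)]$ for every loss $\ell$.*

*Proof.* Let $d=\lfloor\log_2N\rfloor\ge\frac12\log N$. Let $X=(j,i)$ be uniform on $\{1,\dots,d\}\times\{1,\dots,(n+1)^2\}$. Let $\mathcal F$ consist of the functions $f_\vartheta(j,i)=\vartheta_j$ for $\vartheta\in\{\pm1\}^d$. Draw $\vartheta$ uniformly, and draw independent copies $Q_i$ of $Q$. At the point $(j,i)$, the label is $\vartheta_j(1+\xi)$ with $\xi\sim Q_i$. Every realization of $\vartheta$ and $(Q_i)$ is an admissible problem.

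Let $(j_0,i_0)$ be the test point. With probability at least $1/2$, the indices $i_0,\dots,i_n$ are distinct. Condition on such indices and on $j_0$. Given $\vartheta$, the pairs $(j_t,Y_t)$ are then i.i.d., with $Y_t\sim P_{\vartheta_{j_t}}$ given $j_t$. The law $Q_{i_0}$ is independent of $\vartheta$ and the data.

Flipping $\vartheta_{j_0}$ changes the law of the sample by at most $n\varepsilon/(8d)\le1/4$ in $H^2$, and hence by at most $1/2$ in total variation. Every estimator therefore has $\vartheta_{j_0}\widehat f(j_0,i_0)\le0$ with probability at least $1/4$. On this event its error is at least $1$. The event is independent of $Q_{i_0}$, so the Bayes risk is at least $\frac12\cdot\frac14\,\mathbb E[\ell(1/s)]$. □

**Lemma 9.** *Let $\varphi$ be a shape, and let $q\in(1,2)$ satisfy $M_\varphi(q)=0$ or $q>3/2$. Let $S$ be independent of $Z$, with density $g(s)\propto s^{q-1}e^{-s}$ on $(0,\infty)$. Then $SZ$ has a positive, locally absolutely continuous density $m$ with $\int m'^2/m<\infty$.*

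*Proof.* The density is even. For $y>0$,

$$m(y)=\int_0^\infty g(y/z)\frac{\varphi(z)}z\,dz>0,\qquad m'(y)=\int_0^\infty g'(y/z)\frac{\varphi(z)}{z^2}\,dz.$$

Differentiation under the integral is justified because $s^2g'(s)$ is bounded. By the Cauchy–Schwarz inequality,

$$\frac{m'(y)^2}{m(y)}\le\int_0^\infty\frac{g'(y/z)^2}{g(y/z)}\,\frac{\varphi(z)}{z^3}\,dz.$$

Multiplying by $y^2$ and substituting $y=sz$ gives

$$\int_0^\infty y^2\frac{m'(y)^2}{m(y)}\,dy\le\frac12\int_0^\infty s^2\frac{g'(s)^2}{g(s)}\,ds<\infty.$$

This handles $|y|\ge1$.

As $y\to0$, dominated convergence gives $m(y)=\mathbb E[\varphi(y/S)/S]\to\varphi(0)\mathbb E[1/S]\in(0,\infty)$. So $m$ is continuous and bounded away from zero on $[-1,1]$. It remains to show that $m'\in L_2(0,1)$.

Since $\int_0^\infty g'(y/z)z^{-2}dz=y^{-1}\int_0^\infty g'=0$, we may replace $\varphi(z)$ by $\varphi(z)-\varphi(0)$ in the formula for $m'$. With constants depending on $q$, write $g'(s)=c_qs^{q-2}+e(s)$, where

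$$|e(s)|\le Cs^{q-2}\min\{1,s\}\le Cs^{-\chi},\qquad\chi=\min\{\tfrac14,\,2-q\}.$$

The integral $\int_0^\infty|\varphi(z)-\varphi(0)|z^{\chi-2}dz$ is finite, because $|\varphi(z)-\varphi(0)|\le C_\varphi\min\{1,z\}$. Therefore

$$m'(y)=-c_q\,M_\varphi(q)\,y^{q-2}+O(y^{-\chi}).$$

The remainder is square integrable on $(0,1)$. The first term vanishes if $M_\varphi(q)=0$, and it is square integrable on $(0,1)$ if $q>3/2$. □
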